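# Note: How Many Bits of Location Information Does Monte Carlo Integration Need?

Claude

*Autonomous unpublished manuscript*

Monte Carlo estimators of smooth integrals converge faster when they may use the points at which the integrand was evaluated. This note asks how much must be known about those points. We consider $n$ independent uniform points in $[0,1]^d$ and an estimator that sees all $n$ function values but only a $B$-bit summary of the locations, prepared without knowledge of the integrand. For integrands with $s$ bounded derivatives, the minimax root mean squared error is shown to be of order $n^{-1/2}\min(B+1,n)^{-s/d}$. In particular, when $d=1$ and $s=2$, order $n^{3/4}$ bits in total are necessary and sufficient for the rate $n^{-2}$ of DiCiccio and Glynn. We also find the rate for the unit ball of every Sobolev space $W_p^s$ with integer $s>d/p$, and show that two-way communication improves it if and only if $p<2$.

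(*Simulation; Monte Carlo Methods; Numerical Integration; Communication Complexity*)

## 1. Introduction

The sample mean of $n$ function evaluations ignores where they were made, and its error is of order $n^{-1/2}$. DiCiccio and Glynn (1995) showed that, for a twice continuously differentiable integrand on $[0,1]$, weights computed from the spacings of the sample reduce the error to order $n^{-2}$. Related rules were studied by Yakowitz, Krimmel, and Szidarovszky (1978) and by Leluc, Portier, Segers, and Zhuman (2025). When the locations are known exactly, the best possible order has been determined. Krieg, Novak, and Sonnleitner (2022) proved that independent uniform points attain the optimal rate of randomized integration on Sobolev classes. For $s$ bounded derivatives in dimension $d$, this is the rate $n^{-1/2-s/d}$ of Bakhvalov (1959).

These results compare two extremes, in which the estimator knows either nothing or everything about the locations. To put a value on location information, one would like to know what a given amount of it can buy. We therefore ask for the smallest error attainable when the locations must be summarized in $B$ bits before the integrand is known. The question arises when the inputs of a simulation are discarded, or are held by someone other than the user of its output. To our knowledge, it has not been studied.

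This note gives the answer, up to constant factors, for all $n$ and $B$. Roughly speaking, $B$ bits are worth $B$ well chosen control variates. The optimal rate, previously obtained from exact locations, is attained with any fixed positive fraction of a bit per location. A linear rule that can be computed in $O(n)$ operations suffices, and no nonlinear estimator has a better rate. We also determine the rate when the holder of the function values may send bits back.

## 2. Description of the Main Results

Let $D=[0,1]^d$, and suppose that

$$\alpha=\int_D f(x)\,dx$$

is to be estimated. Fix an integer $s\ge1$ and an exponent $1\le p\le\infty$ with $s>d/p$. Let $F$ be the unit ball of the Sobolev space $W_p^s(D)$, whose members are continuous, and put

$$\beta=\frac sd-\max\Big(\frac1p-\frac12,\,0\Big).$$

Thus $\beta=s/d$ when $p\ge2$. The case $p=\infty$ is that of $s$ bounded derivatives.

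Let $U=(U_1,\ldots,U_n)$ consist of independent uniform points in $D$, and let $Y=(f(U_1),\ldots,f(U_n))$. One party, the *sampler*, sees $U$. The other, the *analyst*, sees $Y$. Neither knows $f$, and they share a random seed $R$ that is independent of $U$. The sampler sends a summary $M\in\{0,1\}^B$, which is a function of $(U,R)$. The analyst then reports an estimate $\hat\alpha$, which is a function of $(Y,M,R)$. Define

$$e(n,B)=\inf\,\sup_{f\in F}\{E(\hat\alpha-\alpha)^2\}^{1/2},$$

where the infimum is over all measurable summaries and estimators. We write $\asymp$ when the ratio of two quantities lies between positive constants depending only on $d$, $s$, and $p$. All proofs are in the Appendix.

**Theorem 1.** *For all integers $n\ge1$ and $B\ge0$,*

$$e(n,B)\asymp n^{-1/2}\{(B+1)^{-\beta}+n^{-\beta}\}.\tag{2.1}$$

*The upper bound is attained by a rule $\sum_i w_if(U_i)$ whose weights are determined by $M$, and in which all but at most $B$ of the weights are equal. The summary can be computed in $O(n)$ arithmetic operations.*

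Hence $\epsilon n$ bits give the optimal order $n^{-1/2-\beta}$ for any fixed $\epsilon>0$, whereas $o(n)$ bits do not. The lower bound uses only infinitely differentiable integrands, so the result for $p=\infty$ also holds for the unit ball of $C^s(D)$. For the class considered by DiCiccio and Glynn, (2.1) reads

$$e(n,B)\asymp n^{-1/2}(B+1)^{-2}+n^{-5/2}.$$

A root mean squared error of order $n^{-2}$ therefore takes order $n^{3/4}$ bits. The number of bits needed per location tends to zero.

We now describe the rule. Let $V_0\subset\cdots\subset V_J$ be finite-dimensional spaces of bounded functions on $D$. Let $P_j$ be the orthogonal projection of $L_2(D)$ onto $V_j$, with kernel $K_j(x,y)$, and put $P_{-1}=0$. Suppose that $K_j(x,x)\le k_j$ for all $x$, where $k_j$ is a positive integer. Choose an integer $\nu\ge1$, and set

$$\theta=2^{-\nu},\qquad N_j=3k_j/\theta,\qquad N=\sum_{j=0}^JN_j,\qquad m=n-N.$$

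Assume that $m\ge1$. Divide the indices $1,\ldots,n$ in advance into groups $G_0,\ldots,G_J$ of sizes $N_0,\ldots,N_J$ and a main group $G$ of size $m$.

The sampler starts from the sample mean over $G$, whose error for an integrand $g$ is

$$\Delta_{J+1}(g)=\frac1m\sum_{i\in G}g(U_i)-\int_Dg.$$

For $j=J,J-1,\ldots,0$ in turn, the group $G_j$ is used to cancel most of the current error on $V_j$. Specifically, let

$$r_j(x)=\Delta_{j+1}(K_j(x,\cdot)),\qquad \rho_j^2=\frac1{N_j}\sum_{i\in G_j}r_j(U_i)^2,\qquad \sigma_j^2=\frac{k_j\theta^{J-j}}m.$$

Let $t_j$ be the least nonnegative integer for which $\lambda_j=2^{t_j}\sigma_j\ge\rho_j$. Independently for each $i\in G_j$, round $r_j(U_i)/\lambda_j$ up or down at random to an integer $z_i$, in such a way that its mean is preserved. Give the $i$th evaluation the weight $-\lambda_jz_i/N_j$, so that the error becomes

$$\Delta_j(g)=\Delta_{j+1}(g)-\frac{\lambda_j}{N_j}\sum_{i\in G_j}z_ig(U_i).$$

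The summary consists of the integers $t_j$ and $z_i$. If some $t_j$ exceeds $T=(\nu+1)(J+1)$, then all of these integers are replaced by zeros. The analyst reports

$$\tilde\alpha=\frac1m\sum_{i\in G}f(U_i)-\sum_{j=0}^J\frac{2^{t_j}\sigma_j}{N_j}\sum_{i\in G_j}z_if(U_i).\tag{2.2}$$

**Proposition 1.** *The summary can be written with at most $4N+(\nu+2)(J+1)^2$ bits, and for every bounded measurable $f$,*

$$E(\tilde\alpha-\alpha)^2\le\frac1{n-N}\Big\{\sum_{j=-1}^J\theta^{J-j}\|f-P_jf\|_2^2+2\theta^{J+1}\|f-\alpha\|_4^2\Big\}.\tag{2.3}$$

The term $j=J$ is what would be obtained by using $V_J$ as a space of control variates with ideal coefficients. The remaining terms are the price of coarse rounding, and they are damped geometrically. Theorem 1 uses piecewise polynomials for the spaces $V_j$.

It is natural to compare this summary with simply recording each location to limited precision.

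**Corollary 1.** *Suppose that the analyst receives the first $b$ binary digits of every coordinate of every location, in addition to a summary of at most $2^{bd}$ bits. Then the minimax root mean squared error over $F$ is at least*

$$c\,n^{-1/2}\{2^{-bd\beta}+n^{-\beta}\},$$

*where $c>0$ depends only on $d$, $s$, and $p$.*

Thus, the $nbd$ leading digits are worth no more, up to constants, than $2^{bd}$ bits of summary. To reach the rate $n^{-2}$ in the one-dimensional example from leading digits alone, at least $\frac34n\log_2n-O(n)$ bits must be stored.

One might suspect that the lower bound in (2.1) merely reflects the sampler's ignorance of $f$. To examine this, let the two parties exchange a total of $B$ bits in any number of rounds. The sender of each bit is determined by $R$ and the preceding bits. The bit itself may also depend on the sender's data. Let $M$ now denote the whole exchange, and let $e^*(n,B)$ be the resulting minimax error.

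**Theorem 2.** *For all integers $n\ge1$ and $B\ge0$,*

$$e^*(n,B)\asymp n^{-1/2}\{(B+1)^{-s/d}+n^{-\beta}\}.\tag{2.4}$$

*The upper bound is attained with at most one message in each direction.*

For $p\ge2$, two-way communication gains at most a constant factor. For $p<2$, it improves the exponent, and the number of bits needed for the optimal order falls from $n$ to $n^{\beta d/s}$. The two exponents have a simple meaning: $\beta$ is the rate of approximation of $F$ by fixed spaces of piecewise polynomials, and $s/d$ is the rate of approximation by arbitrary sets of $2^B$ functions.

Several ingredients come from earlier work. That control variates amount to a reweighting is discussed by Glynn and Szechtman (2002), and Portier and Segers (2019) analyze a growing number of them. Without rounding, (2.2) is a form of the multilevel estimator of Krieg (2019), which refines a method of Wasilkowski and Woźniakowski (2007). Here its weights are computed from the finest level to the coarsest, so that each stage also corrects the rounding errors of the stages before it. This is the principle of noise shaping (see Chou and Güntürk 2016). Random rounding relative to a transmitted scale is used, for example, by Alistarh et al. (2017).

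Estimation from paired data held by two parties goes back at least to Zhang and Berger (1988). Sharp rates are known for a correlation (Hadar, Liu, Polyanskiy, and Shayevitz 2019) and for a density at a point (Liu 2023), where interaction gains a logarithmic factor. In those two papers the sample is unlimited, and the bits alone restrict the accuracy. Here the analyst can reach order $n^{-1/2}$ unaided, and the bits multiply that error by a further factor. Our lower bound conceals in the integral an inner product of two vectors, one accessible to each party, as in the Gap-Hamming problem (Chakrabarti and Regev 2012). The upper bound in Theorem 2 uses the periodic quantizer of Boufounos (2012). Letting the holder of a function speak first, to identify a member of a net, appears in a different problem in Hu et al. (2026).

Finally, it matters that the locations are given as an independent sample. If the nodes may be designed, $O(\log n)$ random bits suffice for the optimal rate (Heinrich, Novak, and Pfeiffer 2004), and those bits can serve as the summary.

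## 3. Conclusions

For Sobolev classes with $s>d/p$, a summary of $B\le n$ bits improves the order of the minimax Monte Carlo error by the factor $(B+1)^{-\beta}$, and further bits do not change the order. The constants have not been optimized and depend on the dimension. The weights in (2.2) may be negative, and the two-way scheme for $p<2$ involves an exhaustive search. Proposition 1 also applies to approximation spaces better suited to high dimensions, such as trigonometric polynomials on hyperbolic crosses. We have not proved matching lower bounds for the corresponding classes.

## Appendix

Below, $c$ and $C$ denote positive constants that depend only on $d$, $s$, and $p$. Put $\Lambda=\sup_{f\in F}\|f\|_\infty$, which is finite. For a cube $Q\subset D$, let $|Q|$ be its volume and let $|f|_Q$ be the seminorm of $W_p^s(Q)$, formed from the derivatives of order $s$. We use two standard facts.

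(i) For each $f\in F$ and each cube $Q\subset D$, there is a polynomial $q$ of total degree less than $s$ such that

$$\sup_Q|f-q|\le C|Q|^{s/d-1/p}|f|_Q\tag{A.1}$$

(Brenner and Scott 2008, Section 4.3).

(ii) For each integer $L\ge1$, there is a set $\mathcal N\subset F$ of at most $2^L$ functions such that every member of $F$ is within uniform distance $CL^{-s/d}$ of a member of $\mathcal N$ (Birman and Solomjak 1967).

**Proof of Proposition 1.** Since $\lambda_j\ge\rho_j$, the Cauchy–Schwarz inequality gives

$$\sum_{i\in G_j}|z_i|\le\sum_{i\in G_j}\Big(\frac{|r_j(U_i)|}{\lambda_j}+1\Big)\le2N_j.$$

Writing each $|z_i|$ in unary, with a terminating bit and a sign bit, takes at most $4N$ bits in all. Writing the $t_j$ in unary takes at most $(J+1)(T+1)\le(\nu+2)(J+1)^2$ bits.

We first analyze the rule without the cap $T$. Put $\xi_{J+1}=\Delta_{J+1}$, and for $j\le J$ put

$$\xi_j(g)=\int_Dr_jg-\frac{\lambda_j}{N_j}\sum_{i\in G_j}z_ig(U_i).$$

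Because $\int r_jg=\Delta_{j+1}(P_jg)$,

$$\Delta_j(g)=\Delta_{j+1}(g-P_jg)+\xi_j(g).\tag{A.2}$$

Moreover, $\xi_j(g)$ is the sum of

$$\int_Dr_jg-\frac1{N_j}\sum_{i\in G_j}r_j(U_i)g(U_i)\qquad\text{and}\qquad\frac1{N_j}\sum_{i\in G_j}\{r_j(U_i)-\lambda_jz_i\}g(U_i).\tag{A.3}$$

Given the earlier stages, $r_j$ is fixed and the first expression has mean zero. Given also the locations in $G_j$, the terms of the second expression are independent with mean zero, and $\lambda_jz_i$ has variance at most $\lambda_j^2/4$. In particular, the two expressions are uncorrelated, and $\xi_j(g)$ has mean zero given the earlier stages.

We claim that, for every bounded $g$,

$$E\,\xi_j(g)^2\le\frac{\theta^{J+1-j}}m\|g\|_2^2\qquad(j=J+1,\ldots,0).\tag{A.4}$$

This is clear for $j=J+1$. Suppose that it holds for $j+1$. The functionals $\Delta_{j+1}$ and $\xi_{j+1}$ agree on $V_j$, by definition if $j=J$ and by (A.2) otherwise. Since $\|K_j(x,\cdot)\|_2^2=K_j(x,x)\le k_j$, it follows that $E\,r_j(x)^2\le\sigma_j^2$ for every $x$. As $r_j$ is independent of the locations in $G_j$,

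$$E\{r_j(U_{i'})^2g(U_i)^2\}\le\sigma_j^2\|g\|_2^2\qquad(i,i'\in G_j),$$

whether or not $i=i'$. The minimality of $t_j$ gives $\lambda_j^2\le\sigma_j^2+4\rho_j^2$, and hence $E\{\lambda_j^2g(U_i)^2\}\le5\sigma_j^2\|g\|_2^2$. Adding the variances of the two expressions in (A.3) yields

$$E\,\xi_j(g)^2\le\frac{9\sigma_j^2}{4N_j}\|g\|_2^2=\frac34\,\frac{\theta^{J+1-j}}m\|g\|_2^2,$$

which proves (A.4).

Since the spaces are nested, iteration of (A.2) gives

$$\Delta_0(f)=\sum_{j=0}^{J+1}\xi_j(f-P_{j-1}f).$$

The summands are martingale differences when taken in order of decreasing $j$. By (A.4),

$$E\,\Delta_0(f)^2\le\frac1m\sum_{j=-1}^J\theta^{J-j}\|f-P_jf\|_2^2.\tag{A.5}$$

Let $\Omega$ be the event that some $t_j$ exceeds $T$. Since $E\rho_j^2\le\sigma_j^2$, Markov's inequality shows that

$$P(\Omega)\le(J+1)4^{-T}\le\theta^{2(J+1)}.$$

The error of $\tilde\alpha$ is $\Delta_0(f)$ outside $\Omega$ and $\Delta_{J+1}(f)$ on $\Omega$. Also, $E\,\Delta_{J+1}(f)^4\le3\|f-\alpha\|_4^4/m^2$. By the Cauchy–Schwarz inequality, $\Omega$ contributes at most $2\theta^{J+1}\|f-\alpha\|_4^2/m$ to the mean squared error. Together with (A.5), this proves (2.3). ∎

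**Proof of the upper bound in Theorem 1.** Let $V_j$ consist of the functions that are polynomials of degree less than $s$ on each dyadic cube of side $2^{-j}$. By scaling, we may take $k_j=\kappa2^{jd}$ for an integer $\kappa=\kappa(d,s)$.

For $f\in F$, the sum of $|f|_Q^2$ over these cubes is at most $1$ if $p\le2$. If $p>2$, it is at most $2^{jd(1-2/p)}$, by Hölder's inequality. In either case, (A.1) gives

$$\|f-P_jf\|_2\le C2^{-jd\beta}.$$

Take $\nu=2s+1$, so that $\theta\,2^{2d\beta}\le1/2$. The expression in braces in (2.3) is then at most $C2^{-2Jd\beta}$.

There is an integer $C_0=C_0(d,s)$ such that both $2N$ and the length of the summary are at most $C_02^{Jd}$ for every $J$. If $\min(B,n)<C_0$, the sample mean satisfies the required bound. Otherwise, take the largest $J$ with $C_02^{Jd}\le\min(B,n)$. Then $m\ge n/2$, and (2.3) gives

$$E(\tilde\alpha-\alpha)^2\le Cn^{-1}\min(B,n)^{-2\beta}.$$

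Only $N\le B$ weights differ from $1/m$. In an orthonormal basis whose members are supported on single cubes, each location meets a bounded number of basis functions. Thus $r_J$ is computed in $O(n)$ operations. Because $\Delta_j=\xi_j$ on $V_{j-1}$, computing $t_j$, the $z_i$ in $G_j$, and $r_{j-1}$ from $r_j$ takes $O(2^{jd}+T)$ operations. The total is $O(n)$. ∎

**Proof of the lower bounds in Theorems 1 and 2, and of Corollary 1.** We bound the average risk under suitable priors on $F$.

Let $k$ be the $d$th power of a positive integer. Divide $D$ into congruent cubes $Q_1,\ldots,Q_k$ with lower corners $x_1,\ldots,x_k$. Let $\varphi\in C^\infty(\mathbb R^d)$ be positive on $(0,1)^d$ and zero elsewhere, with integral $1$. For $1/2\le t\le3/4$, put $\varphi_t(x)=\varphi(t^{-1/d}x)$. Consider

$$f(x)=c_0k^{-s/d}\sum_{l=1}^k\gamma_l\,\varphi_{\tau_l}(k^{1/d}(x-x_l)),\qquad\text{for which}\quad\alpha=c_0k^{-s/d-1}\gamma^\top\tau.$$

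For a sufficiently small $c_0=c_0(d,s,p)>0$, this function belongs to $F$ whenever $\tau\in[1/2,3/4]^k$ and $\|\gamma\|_{\ell_p}\le k^{1/p}$.

Let $\tau_1,\ldots,\tau_k$ be independent and uniform on $[1/2,1/2+\delta]$, where

$$\delta=\tfrac14\min\{1,(k/n)^{1/2}\}.$$

For $\gamma$ we use one of two distributions.

(a) The coordinates of $\gamma$ are independent and uniform on $[-1,1]$.

(b) For $p<2$, one coordinate chosen uniformly at random equals $k^{1/p}$, and the others vanish.

In both cases, $\gamma$, $\tau$, $U$, and $R$ are independent.

Let $l(i)$ be the index of the cube containing $U_i$, and put

$$Z_i=\varphi_{\tau_{l(i)}}(k^{1/d}(U_i-x_{l(i)})),\qquad W=(R,\,l(1),Z_1,\ldots,l(n),Z_n).$$

Then $W$ is a function of $(\tau,U,R)$, and $Y$ is a function of $(\gamma,W)$. We allow the estimator to be any function of $(\gamma,W,M)$.

Given $\tau$ and the indices $l(i)$, the $Z_i$ are independent. The variable $Z_i$ vanishes with probability $1-\tau_{l(i)}$. Otherwise it has the distribution of $\varphi(U_1)$, which does not involve $\tau$. The Kullback–Leibler divergence of a Bernoulli($t$) distribution from a Bernoulli($1/2$) distribution is at most $4(t-1/2)^2$. Comparison with the law of $W$ at $\tau=(1/2,\ldots,1/2)$ therefore bounds the mutual information, in nats, by

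$$I(\tau;W)\le4n\delta^2\le k/4.\tag{A.6}$$

Given $W$, the pair $(\tau,U)$ is independent of $\gamma$. Even in a two-way exchange, the event that $M$ equals a specified string is the intersection of an event determined by $(U,R)$ and an event determined by $(Y,R)$. The latter is determined by $(\gamma,W)$. Hence $\tau$ and $\gamma$ remain independent given $(W,M)$. With

$$\Sigma=\operatorname{cov}(\tau\mid W,M),\qquad\Gamma=E(\gamma\gamma^\top\mid W,M),$$

it follows that

$$E(\hat\alpha-\alpha)^2\ge E\operatorname{var}(\alpha\mid\gamma,W,M)=c_0^2k^{-2s/d-2}E\operatorname{tr}(\Gamma\Sigma).\tag{A.7}$$

The arithmetic–geometric mean inequality and Jensen's inequality give

$$E\operatorname{tr}(\Gamma\Sigma)\ge k\exp\{k^{-1}E\log\det\Gamma+k^{-1}E\log\det\Sigma\}.\tag{A.8}$$

Suppose that $B\le k\le2^dn$. Let $h$ denote differential entropy, and recall that the normal distribution maximizes it for given second moments (Cover and Thomas 2006). Since $M$ takes at most $2^B$ values, (A.6) implies that

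$$\tfrac12E\log\det(2\pi e\Sigma)\ge h(\tau\mid W,M)\ge k\log\delta-k/4-B\log2\ge k(\log\delta-1).$$

Under (a), similarly,

$$\tfrac12E\log\det(2\pi e\Gamma)\ge h(\gamma\mid W,M)\ge k\log2-B\log2\ge0.$$

Since $\delta^2\ge2^{-d-4}k/n$, (A.7) and (A.8) show that every one-way or two-way scheme satisfies

$$\sup_{f\in F}E(\hat\alpha-\alpha)^2\ge c\,n^{-1}k^{-2s/d}.\tag{A.9}$$

For a one-way scheme, $\gamma$ is independent of $(W,M)$. Under (b), $\Gamma$ is then $k^{2/p-1}$ times the identity. Using (b) when $p<2$, and (A.9) when $p\ge2$, we obtain for every one-way scheme

$$\sup_{f\in F}E(\hat\alpha-\alpha)^2\ge c\,n^{-1}k^{-2\beta}.\tag{A.10}$$

We also need the classical bound for exact locations (Bakhvalov 1959, Novak 1988), which follows from the same priors. Let $k$ be the least $d$th power that is at least $2n$, so that $\delta=1/4$. Reveal $(\gamma,U,Y,R)$ to the estimator. At least $k/2$ cubes contain no sample point. Their parameters $\tau_l$ retain their prior distribution, independently of one another and of the remaining parameters. Using (a) when $p\ge2$ and (b) when $p<2$ gives

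$$\sup_{f\in F}E(\hat\alpha-\alpha)^2\ge c\,k^{-2s/d-1}E\gamma_1^2\ge c\,n^{-1-2\beta}.\tag{A.11}$$

If $B<n$, apply (A.9) and (A.10) with $k$ equal to the least $d$th power exceeding $B$, so that $k\le2^d(B+1)\le2^dn$. Together with (A.11), this proves the lower bounds in (2.1) and (2.4). If $B\ge n$, (A.11) alone suffices.

For Corollary 1, take $k=2^{bd}$. The leading digits are then determined by the indices $l(i)$, which are already part of $W$. Thus (A.10) applies if $k\le n$, and (A.11) suffices otherwise. ∎

**Proof of the upper bound in Theorem 2.** For $p\ge2$, the bound follows from Theorem 1. If $n=1$ or $B<204$, the sample mean suffices. Assume therefore that $p<2$, $n\ge2$, and $B\ge204$. Put $L=\lfloor B/204\rfloor$, and now let $m=\lfloor n/2\rfloor$. For $y\in\mathbb R^m$, write $[y]^2=m^{-1}\sum y_i^2$. When applying $[\,\cdot\,]$ or the maps $\chi$ and $A$ below to a function, we mean its vector of values at $U_1,\ldots,U_m$.

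*The analyst's message.* Let $\mathcal N$ be the set in (ii), and let $\varepsilon=CL^{-s/d}$ be the distance given there. For a standard normal vector $\zeta\in\mathbb R^m$ and an independent phase $\omega$ that is uniform on $[0,2\pi)$, define

$$\chi(y)=\operatorname{sign}\cos\Big(\frac{\zeta^\top y}{\varepsilon\sqrt m}+\omega\Big).$$

Suppose that $[y-y']=u\varepsilon$, and let $X$ be standard normal. Averaging first over $\omega$, and then using the Fourier series of the triangular wave, gives

$$P\{\chi(y)\ne\chi(y')\}=\frac1\pi E\operatorname{dist}(uX,2\pi\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{j=1,3,5,\ldots}\frac{e^{-j^2u^2/2}}{j^2}.$$

This probability lies between $(1-e^{-u^2/2})/2$ and $uE|X|/\pi$. It is therefore at most $0.26$ when $u\le1$, and at least $0.42$ when $u\ge2$.

The parties use $R$ to draw $200L$ independent copies of $\chi$, and the analyst sends the $200L$ signs $\chi(f)$. The sampler selects a function $g\in\mathcal N$ whose signs have the fewest disagreements with these.

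Some $g_0\in\mathcal N$ satisfies $[f-g_0]\le\varepsilon$. Given the locations, Hoeffding's inequality shows that, except with probability at most $2^Le^{-2.56L}\le e^{-L}$, the fraction of disagreements is below $0.34$ for $g_0$ and above $0.34$ for every $g'\in\mathcal N$ with $[f-g']\ge2\varepsilon$. Consequently,

$$E[f-g]^2\le4\varepsilon^2+4\Lambda^2e^{-L}\le CL^{-2s/d}.\tag{A.12}$$

*Recovery in $L_2$.* The function $g$ might differ from $f$ between the sample points. We therefore construct a linear map $A:\mathbb R^m\to L_2(D)$, depending only on $U_1,\ldots,U_m$, such that

$$\|Ay\|_2^2\le2[y]^2\quad(y\in\mathbb R^m),\qquad E\|f-Af\|_2^2\le Cm^{-2\beta}\quad(f\in F).\tag{A.13}$$

Call a dyadic cube $Q$ *good* if every polynomial $q$ of degree less than $s$ satisfies

$$\frac12\int_Qq^2\le\frac1m\sum_{i\le m,\ U_i\in Q}q(U_i)^2\le2\int_Qq^2.$$

Choose an orthonormal basis of these polynomials on $Q$ by scaling a fixed basis on $D$. Each entry of the empirical Gram matrix is an average of $m$ independent terms whose absolute values and variances are at most $C/|Q|$. Bernstein's inequality then gives

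$$P(Q\text{ is not good})\le Ce^{-cm|Q|}.$$

Taking $q=1$ shows that a good cube contains between $m|Q|/2$ and $2m|Q|$ of the points. In particular, its volume is at least $1/(2m)$.

If $D$ is not good, set $A=0$. Otherwise, starting from $D$, subdivide each cube all of whose $2^d$ children are good. The process ends with a partition into good cubes. On each of them, let $Ay$ be the least squares polynomial fit of degree less than $s$ to the data in that cube. Then

$$\int_Q(Ay)^2\le\frac2m\sum_{i\le m,\ U_i\in Q}y_i^2,$$

and summation gives the first part of (A.13).

Now let $q$ be as in (A.1), and apply the last inequality to $f-q$. Since least squares reproduces $q$,

$$\|f-Af\|_{L_2(Q)}\le3|Q|^{1/2}\sup_Q|f-q|\le C|Q|^\beta|f|_Q.$$

A cube can belong to the final partition only if one of its children is not good. Furthermore, because $p<2$, the sum of $|f|_Q^2$ over the cubes of any one size is at most $1$. Hence

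$$E\|f-Af\|_2^2\le Ce^{-cm}+C\sum_{j\ge0}2^{-2jd\beta}\exp(-cm2^{-jd})\le Cm^{-2\beta},$$

which completes the proof of (A.13).

Let $\hat g$ be $Ag$ truncated to $[-\Lambda,\Lambda]$. Truncation cannot increase the distance from $f$, so (A.12) and (A.13) give

$$E\|f-\hat g\|_2^2\le2E\|f-Af\|_2^2+4E[f-g]^2\le C(n^{-2\beta}+L^{-2s/d}).\tag{A.14}$$

*The sampler's message.* The sampler computes

$$S=\frac1{n-m}\sum_{i>m}\hat g(U_i)-\int_D\hat g.$$

Since $\hat g$ is bounded by $\Lambda$ and is independent of $U_{m+1},\ldots,U_n$, we have $ES^4\le Cn^{-2}$. Let $\tilde S$ be the nearest multiple of $2^{-L}n^{-1/2}$ to $S$ if $|S|\le2^Ln^{-1/2}$, and let $\tilde S=0$ otherwise. It can be sent with $2L+2$ bits, and

$$E(S-\tilde S)^2\le4^{-L}n^{-1}+4^{-L}n\,ES^4\le C4^{-L}n^{-1}.$$

The analyst reports

$$\hat\alpha=\frac1{n-m}\sum_{i>m}f(U_i)-\tilde S.$$

Its error is $S-\tilde S$ plus the error of the sample mean of $f-\hat g$ over $U_{m+1},\ldots,U_n$. By (A.14),

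$$E(\hat\alpha-\alpha)^2\le Cn^{-1}(n^{-2\beta}+L^{-2s/d}).$$

The two messages use $202L+2\le B$ bits, and the upper bound in (2.4) follows. ∎
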